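\documentclass[letterpaper,11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\bs}{\bar s}
\newcommand{\xs}{x^\star}
\newcommand{\alg}{\textsc{Block-SONATA}}

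\begin{document}

\title{Block-wise Gradient Tracking for Nonsmooth Constrained Problems: Convergent Iterates, Sharp Rates and Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents on a time-varying digraph that minimize a smooth nonconvex cost plus a convex nonsmooth regularizer under convex constraints. Each agent updates and broadcasts one block of variables per iteration. The \alg{} method of Notarnicola, Sun, Scutari and Notarstefano is known to have stationary limit points when gradients and subgradients are bounded and the step-sizes are square-summable. We strengthen this theorem without changing the method. The boundedness assumptions are removed, and constant step-sizes are allowed. Under the Kurdyka--\L{}ojasiewicz property, all agents converge to one point along paths of finite length, with rates whose order is sharp for every admissible step-size sequence. With small step-sizes and almost any initialization, the limit is not an active strict saddle of the nonsmooth problem. Consequently, on generic coercive semi-algebraic problems with a twice continuously differentiable smooth part, the agents converge to a common local minimizer and identify its active manifold in finite time. The convergence is linear when the step-size is constant.
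\end{abstract}

\section{Introduction}

When the decision vector of a learning or estimation problem is very long, the agents of a network cannot afford to optimize or transmit all of it at every iteration. Notarnicola, Sun, Scutari and Notarstefano~\cite{NSSN} addressed both restrictions with \alg{}, a gradient tracking method in which each agent works on one block of its own choice. Their main result~\cite[Thm.~IV.4]{NSSN} gives consensus and stationarity of limit points. It assumes a coercive objective, bounded gradients and subgradients, and square-summable step-sizes. Three questions remain: (i) \emph{do the iterates converge,} (ii) \emph{how fast, and} (iii) \emph{is the limit a local minimizer?} For nonconvex, nonsmooth problems on time-varying digraphs, we know of no general answer to (i) or (iii), even when agents exchange whole vectors.

\subsection{Related Works}
We group the earlier results by the kind of guarantee they provide.

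\noindent\textbf{Stationarity and complexity.}
Gradient tracking goes back to~\cite{NEXT,Xu}. Scutari and Sun~\cite{SS} proved sublinear rates for SONATA, the full-vector counterpart of \alg{}, on time-varying digraphs and without bounded gradients. The method of~\cite{YYK} samples blocks of the gradients but communicates whole vectors. For centralized cyclic block descent on quadratic costs, Sun and Hong~\cite{SH} obtained a polylogarithmic dependence on the number of blocks.

\noindent\textbf{Convergence of the iterates.}
The Kurdyka--\L{}ojasiewicz (KL) property is the usual tool in the centralized setting~\cite{AB,ABS}; damped proximal steps are treated in~\cite{Bon,DD}. In networks it has been applied to smooth unconstrained problems on fixed graphs~\cite{DSK,QMLM}. An asynchronous composite method converges linearly under an error bound~\cite{TSS}. The result closest to ours is due to Chen, Cao and Scutari~\cite{CCS}, who prove convergence and KL rates for SONATA on composite problems. Their analysis uses full vectors, linearized surrogates, a constant step-size, and a fixed undirected graph with a doubly stochastic matrix of contraction factor below $1/\sqrt5$.

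\noindent\textbf{Avoidance of saddle points.}
Randomly initialized first-order methods avoid strict saddles of smooth functions~\cite{Lee}, also with varying step-sizes~\cite{MB}. Daneshmand, Scutari and Kungurtsev~\cite{DSK} proved such a result for gradient tracking on smooth unconstrained problems over fixed graphs. For nonsmooth problems, Davis and Drusvyatskiy~\cite{DD} introduced active strict saddles and showed that centralized proximal methods with a fixed iteration map avoid them. Recent centralized results cover stochastic proximal methods~\cite{QMMZ} and, through a non-autonomous cone estimate, a method for sparse optimization~\cite{Sparse}.

\subsection{Major Contributions}
Theorem~\ref{thm:main} contains~\cite[Thm.~IV.4]{NSSN}. It needs no bound on gradients or subgradients, and it allows every nonincreasing, nonsummable step-size sequence that falls below a threshold. For cyclic block selection, the threshold and the resulting complexity bound depend only logarithmically on the number of blocks. Under the KL property, the theorem gives convergence of the iterates with sharp rates. Compared with~\cite{CCS}, it covers time-varying digraphs with no requirement of fast mixing, uncoordinated block updates, general surrogates, and vanishing step-sizes. Our dependence on the network is, however, much coarser than that of~\cite{CCS}.

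Theorem~\ref{thm:saddle} shows that the method almost surely avoids a class of nonsmooth saddles that includes all active strict saddles. The step-size bound depends on neither the negative curvature at the saddle nor the curvature of the active constraints. Together, the two theorems give convergence to local minimizers of generic semi-algebraic problems (Corollary~\ref{cor:generic}). To our knowledge, these results for composite problems are new already for SONATA, the case of one block.

Nonsmoothness causes the two main difficulties. First, the averaged iterates need not have small subgradients, so the KL inequality at those points is of no use. We apply it at a point assembled from best responses computed at different times. Second, the local dynamics has directions normal to the active manifold, along which the objective has no quadratic model. We handle them with a convex penalty that does not enter the step-size condition.

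Section~\ref{sec:setup} states the problem, and Section~\ref{sec:push} gives two estimates for block-wise averaging. Section~\ref{sec:alg} recalls the method and presents the results, which Section~\ref{sec:app} applies to sparse regression. The main proofs are in the Appendix.

\section{Distributed Composite Optimization Set-up}\label{sec:setup}

A network of $N$ agents is to solve
\begin{equation}\label{eq:P}
\min_{x}\ \sum_{i=1}^N f_i(x)+\sum_{\ell=1}^B r_\ell(x_\ell)
\quad\text{subject to}\quad x\in\KK=\KK_1\times\dots\times\KK_B,
\end{equation}
where $x_\ell\in\R^d$, $n=dB$, and only agent $i$ knows $f_i$.

\begin{assumption}[On the problem]\label{as:P}
Each $\KK_\ell$ is nonempty, closed and convex. Each $r_\ell:\KK_\ell\to\R$ is convex and lower semicontinuous. Each $f_i$ is $C^1$ near $\KK$, and $\nabla f_i$ is $L_i$-Lipschitz on $\KK$, with $L_i>0$. The objective is bounded below on $\KK$.
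\end{assumption}

Let $R_\ell$ equal $r_\ell$ on $\KK_\ell$ and $+\infty$ elsewhere. Put $F=\sum_if_i$, $L=\sum_iL_i$, $R(x)=\sum_\ell R_\ell(x_\ell)$ and $U=F+R$. A point $x$ is \emph{stationary} if $0\in\partial U(x)=\nabla F(x)+\partial R(x)$.

\smallskip\noindent\emph{On the network and the block selection:}
At iteration $t$, agent $i$ selects a block $\ell_i^t$, and block $\ell$ is mixed with weights $A_\ell^t=(a_{ij\ell}^t)_{i,j}$. We call $I_k=\{kT,\dots,(k+1)T-1\}$ the $k$-th \emph{epoch}.

\begin{assumption}\label{as:net}
There are integers $T,M\ge1$ and $\kappa\in(0,1)$ such that, for all $\ell$, $t$ and $k$:
\begin{enumerate}
\item[(i)] every agent selects $\ell$ at least once and at most $M$ times in $I_k$;
\item[(ii)] $A_\ell^t$ is column stochastic, its diagonal is positive, its positive entries are at least $\kappa$, and $a_{jj\ell}^t=1$ if $\ell_j^t\ne\ell$;
\item[(iii)] the pairs $(j,i)$ with $a_{ij\ell}^t>0$ for some $t\in I_k$ form a strongly connected digraph.
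\end{enumerate}
\end{assumption}

One can always take $M=T$. Hence the assumption covers the essentially cyclic rules of~\cite{NSSN} on a strongly connected digraph, and also the time-varying extension described there. On a fixed digraph, if each agent runs through its own permutation of the blocks in each epoch, then $T=B$ and $M=1$. We call this case \emph{cyclic}.

\section{Block-wise Push-Sum over Epochs}\label{sec:push}

\subsection{Mixing}
The push-sum weights and the associated row-stochastic matrices are
\[
\phi_{i,\ell}^0=1,\qquad \phi_{i,\ell}^{t+1}=\sum_ja_{ij\ell}^t\phi_{j,\ell}^t,\qquad
W_{ij\ell}^t=a_{ij\ell}^t\phi_{j,\ell}^t/\phi_{i,\ell}^{t+1}.
\]
Write $W_\ell^{t:t'}=W_\ell^{t-1}\cdots W_\ell^{t'}$. For a tuple of vectors $z=(z_1,\dots,z_N)$, let $\osc(z)=\max_{i,j}\|z_i-z_j\|$. The next estimate is standard~\cite{NO}, except that we keep its constants independent of $T$ and $B$.

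\begin{proposition}\label{prop:mix}
There are $\eta,\rho\in(0,1)$ and $C$, depending only on $(N,M,\kappa)$, such that
\[
\phi_{i,\ell}^t\ge\eta,\qquad \sum_i\phi_{i,\ell}^t=N,\qquad
\osc(W_\ell^{t:t'}z)\le C\rho^{(t-t')/T}\osc(z)\quad(t\ge t').
\]
\end{proposition}
\begin{proof}
Column stochasticity preserves the sum. Put $\eta=\kappa^{(N+1)NM}$. In each epoch, at most $NM$ of the matrices $A_\ell^t$ differ from the identity. As a product of consecutive matrices is extended, the support of each column never shrinks, and it grows in every epoch until it is full. So a product over $N$ full epochs, followed by at most one partial epoch, has all entries at least $\eta$. This bounds $\phi_{i,\ell}^t$ for $t\ge NT$. For $t<NT$, the product of the diagonal entries does so.

The product of the $W_\ell^t$ over $N$ full epochs therefore has entries at least $\eta^2/N$, so it contracts $\osc$ by the factor $1-\eta^2$. No row-stochastic matrix increases $\osc$. Take $\rho=(1-\eta^2)^{1/N}$ and $C=(1-\eta^2)^{-3}$.
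\end{proof}

\subsection{Signals Read at Block-Dependent Times}
Different blocks of a gradient are sent at different times. Bounding them separately would cost a factor $\sqrt B$. The dyadic argument behind the classical Rademacher--Menshov inequality costs only a logarithm.

\begin{lemma}\label{lem:chain}
Let $g:\KK\to\R^n$ be $L$-Lipschitz, let $z^0,\dots,z^T\in\KK$, and put $v_\ell=\sum_{t<T}\|z_\ell^{t+1}-z_\ell^t\|$. Then
\[
\Big(\sum_\ell\max_{t\le T}\|g_\ell(z^t)-g_\ell(z^0)\|^2\Big)^{1/2}\le\Lambda\Big(\sum_\ell v_\ell^2\Big)^{1/2},
\qquad \Lambda:=L(1+\log_2T).
\]
\end{lemma}
\begin{proof}
For $0\le q\le\log_2T$, let $\mathcal D_q$ be the family of intervals $[j2^q,(j+1)2^q]\subseteq[0,T]$. Put $u_{q,\ell}^2=\sum_{[a,b]\in\mathcal D_q}\|g_\ell(z^b)-g_\ell(z^a)\|^2$. The binary expansion of $t$ splits $[0,t]$ into at most one interval from each family. So the $\ell$-th maximal increment is at most $\sum_qu_{q,\ell}$. Also,
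\[
\sum_\ell u_{q,\ell}^2\le L^2\sum_\ell\sum_{[a,b]\in\mathcal D_q}\|z_\ell^b-z_\ell^a\|^2\le L^2\sum_\ell v_\ell^2 .
\]
Minkowski's inequality completes the proof.
\end{proof}

\section{\alg{} and Its Guarantees}\label{sec:alg}

\subsection{Algorithm Description}
The method and the conditions on its surrogates are those of~\cite{NSSN}.

\begin{assumption}[On the surrogates]\label{as:sur}
For $x\in\KK$, the function $\tilde f_{i,\ell}(\cdot\,;x)$ is $C^1$ near $\KK_\ell$ and $\tau$-strongly convex on $\KK_\ell$, and $\nabla\tilde f_{i,\ell}(x_\ell;x)=\nabla_\ell f_i(x)$. For $u\in\KK_\ell$, the map $\nabla\tilde f_{i,\ell}(u;\cdot)$ is $\tilde L$-Lipschitz on $\KK$.
\end{assumption}

Put $\hat L=\max\{\tau,L+\tilde L\}$. The \emph{linearized} surrogate is $\ip{\nabla_\ell f_i(x)}{u}+\frac\tau2\|u-x_\ell\|^2$.

Write $g_i^t=\nabla f_i(x_i^t)$. Agent $i$ starts from $x_i^0\in\KK$ and $y_i^0=g_i^0$. At iteration $t$ it computes, for $\ell=\ell_i^t$,
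\begin{equation}\label{eq:br}
\tx_{i,\ell}^t=\operatorname*{argmin}_u\ \tilde f_{i,\ell}(u;x_i^t)+\ip{Ny_{i,\ell}^t-g_{i,\ell}^t}{u}+R_\ell(u),
\qquad \Delta_{i,\ell}^t=\tx_{i,\ell}^t-x_{i,\ell}^t .
\end{equation}
The other blocks of $\Delta_i^t$ are zero. Then, for all $\ell$,
\begin{align}
x_{i,\ell}^{t+1}&=\sum_jW_{ij\ell}^t\big(x_{j,\ell}^t+\gamma^t\Delta_{j,\ell}^t\big),\label{eq:x}\\
y_{i,\ell}^{t+1}&=\sum_jW_{ij\ell}^t\big(y_{j,\ell}^t+(g_{j,\ell}^{t+1}-g_{j,\ell}^t)/\phi_{j,\ell}^t\big).\label{eq:y}
\end{align}
Each agent broadcasts $2d+1$ scalars per iteration. We denote the weighted average by $\bs^t$, with blocks $\bs_\ell^t=\frac1N\sum_i\phi_{i,\ell}^tx_{i,\ell}^t$, and put $s_k=\bs^{kT}$.

\subsection{Algorithm Convergence}
Let $\bar\gamma=c_0\tau/\Lambda$. The constant $c_0\in(0,1)$ is defined in~\eqref{eq:gam} and depends only on $(N,M,\kappa)$.

\begin{assumption}[On the step-size]\label{as:step}
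We have $0<\gamma^{t+1}\le\gamma^t\le1$ for all $t$, $\Gamma_t:=\sum_{t'<t}\gamma^{t'}\to\infty$, and $\gamma^t\le\bar\gamma$ for some $t$.
\end{assumption}

The step-sizes of~\cite{NSSN} satisfy this assumption, and so do small constant ones.

Let $z_{i,k}\in\KK$ be the vector whose $\ell$-th block is the last $\tx_{i,\ell}^t$ computed by agent $i$ in epoch $k$. We measure stationarity and disagreement by
\[
J_k=\max_i\Big\{\dist(0,\partial U(z_{i,k}))+L\|z_{i,k}-s_k\|+L\|x_i^{kT}-s_k\|\Big\}.
\]
The function $U$ has the \emph{KL property} at $\xs$ if there are $\delta_0>0$ and a continuous concave $\psi:[0,\delta_0)\to[0,\infty)$, with $\psi(0)=0$ and a continuous derivative $\psi'>0$ on $(0,\delta_0)$, such that
\[
\psi'\big(U(z)-U(\xs)\big)\,\dist(0,\partial U(z))\ge1
\]
whenever $\|z-\xs\|<\delta_0$ and $0<U(z)-U(\xs)<\delta_0$. It has \emph{exponent} $\theta\in[0,1)$ if $\psi(e)$ can be taken proportional to $e^{1-\theta}$. Lower semicontinuous semi-algebraic functions have an exponent at each stationary point. So do subanalytic functions that are continuous on a closed domain~\cite{BDL,ABS}.

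\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:P}, \ref{as:net}, \ref{as:sur} and~\ref{as:step}, \alg{} has the following properties for every agent $i$.
\begin{enumerate}
\item[(i)] \texttt{consensus}: $\|x_i^t-\bs^t\|\to0$ and $\|Ny_i^t-\nabla F(\bs^t)\|\to0$.
\item[(ii)] \texttt{stationarity}: all limit points of $\{\bs^t\}$ are stationary, and $\{\bs^t\}$ is bounded if $U$ is coercive.
\item[(iii)] \texttt{complexity}: if $\gamma^0\le\bar\gamma$ and all agents start at $x^0$, then
\[
\sum_{k\ge0}\gamma^{(k+1)T}J_k^2\le C\,\frac{\hat L^2}{\tau}\Big(U(x^0)-\inf U+\frac{\zeta^2}{\Lambda}\Big),
\]
where $\zeta^2=\sum_j\|\nabla f_j(x^0)-\frac1N\nabla F(x^0)\|^2$ and $C$ depends only on $(N,M,\kappa)$.
\item[(iv)] \texttt{convergence}: if $U$ has the KL property at a limit point $\xs$ of $\{\bs^t\}$, then $x_i^t\to\xs$ and $\sum_t\|x_i^{t+1}-x_i^t\|<\infty$.
\item[(v)] \texttt{rate}: if, in (iv), $U$ has exponent $\theta$ at $\xs$, then for some $c>0$,
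\[
\|x_i^t-\xs\|=\begin{cases}O\big(\exp(-c\Gamma_t)\big),&\theta\le1/2,\\ O\big(\Gamma_t^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}[Communication cost]
Take cyclic selection, linearized surrogates with $\tau=L$, and $\gamma^t\equiv\bar\gamma$. Then (iii) gives
\[
\min_{k<K}J_k^2\le \frac CK\Big(L(1+\log_2B)\big(U(x^0)-\inf U\big)+\zeta^2\Big).
\]
An agent broadcasts at most $3n$ scalars per epoch. So for fixed $N$ and $\kappa$, this bound on the total communication exceeds its value for $B=1$ by at most a factor $O(\log 2B)$.
\end{remark}

We next ask which stationary points can be limits.

\begin{assumption}[For the second-order results]\label{as:2}
The set $\KK$ has nonempty interior. Each $f_i$ is $C^2$ near $\KK$, and each map $(u,x)\mapsto\nabla\tilde f_{i,\ell}(u;x)$ is $C^1$ near $\KK_\ell\times\KK$. The selected blocks, the weights and the step-sizes do not depend on the initial point.
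\end{assumption}

Let $\xs$ be stationary, and suppose that $\prox_R$ is $C^1$ near $\xs-\nabla F(\xs)$, with Jacobian $Z$ at that point. The map $\prox_R$ is block separable, nonexpansive, and the gradient of a convex function. So $Z$ is block diagonal and symmetric, with $0\preceq Z\preceq I$. Let $\Pi$ be the orthogonal projector onto the range of $Z$, and put
\[
\Pi^\perp=I-\Pi,\qquad Q=Z^\dagger-\Pi\succeq0,\qquad \HH=\Pi\big(\nabla^2F(\xs)+Q\big)\Pi .
\]

\begin{definition}
Such a point $\xs$ is a \emph{regular strict saddle} if $\HH$ has a negative eigenvalue.
\end{definition}

Following~\cite{DD}, a $C^2$ manifold $\MM$ through a stationary point $\xs$ is \emph{active} if, near $\xs$, the restriction $U|_\MM$ is $C^2$ and $\dist(0,\partial U(\cdot))$ is bounded away from zero off $\MM$. The point is an \emph{active strict saddle} if, in addition, the Hessian of $U|_\MM$ at $\xs$ has a negative eigenvalue. Every active strict saddle is a regular strict saddle (Lemma~\ref{lem:active}).

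\begin{theorem}\label{thm:saddle}
There is $\hat\gamma\in(0,\bar\gamma]$, depending only on $(N,M,\kappa,B,T,L,\hat L,\tau)$, with the following property. Suppose that the assumptions of Theorem~\ref{thm:main} and Assumption~\ref{as:2} hold, and that $\gamma^0\le\hat\gamma$. Then, for Lebesgue-almost every $(x_1^0,\dots,x_N^0)\in\KK^N$, the sequence $\{\bs^t\}$ does not converge to a regular strict saddle of~\eqref{eq:P}. The same holds for almost every common initial point in $\KK$.
\end{theorem}

The saddles need not be isolated, and $\HH$ and the mixing matrices may be singular.

\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:saddle}, let $U$ be semi-algebraic. Put $U_{\mathbf c}=U-\ip{\mathbf c}{\cdot}$, with the linear term absorbed into the $r_\ell$. For almost every $\mathbf c\in\R^n$ for which $U_{\mathbf c}$ is coercive, and almost every initialization, \alg{} applied to $U_{\mathbf c}$ satisfies the following:
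\begin{enumerate}
\item[(i)] all agents converge to the same local minimizer $\xs$ of $U_{\mathbf c}$, with error $O(\exp(-c\Gamma_t))$ for some $c>0$;
\item[(ii)] for all large $k$, every $z_{i,k}$ lies on the active manifold at $\xs$.
\end{enumerate}
\end{corollary}
Both results are proved in the Appendix.

\subsection{Sharpness and Role of the Hypotheses}
The following examples use $N=B=d=1$ and linearized surrogates.

\noindent\textbf{The rates are attained.}
Let $\theta\in[1/2,1)$, $p=1/(1-\theta)$, $f(x)=|x|^p/p$, $r=0$, $\KK=[-1,1]$, $\tau\ge2$ and $x^0=1$. The exponent at $0$ is $\theta$, and $x^{t+1}=x^t-(\gamma^t/\tau)(x^t)^{p-1}\ge x^t/2$. If $p=2$, then $x^t\ge\exp(-2\Gamma_t/\tau)$. If $p>2$, the mean value theorem gives $(x^{t+1})^{2-p}-(x^t)^{2-p}\le C\gamma^t$. Hence $x^t\ge(1+C\Gamma_t)^{-(1-\theta)/(2\theta-1)}$.

\noindent\textbf{Theorem~\ref{thm:saddle} needs a bound on the first step.}
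Let $\KK=[-2,2]$ and $r=0$. Let $f$ be $C^2$, with $f(x)=x^2/2$ for $|x|\ge1$ and $f'(0)=0>f''(0)$. With $\tau=\gamma^0=1$, every initial point with $|x^0|\ge1$ moves to the local maximizer $0$ and stays there. The assumptions of~\cite{NSSN} allow this.

\noindent\textbf{Regularity cannot simply be dropped.}
As observed in~\cite{DD}, negative curvature alone does not suffice. Let $\KK=[-1,1]$, $f(x)=-x^2/2$ and $r(x)=\max\{x,0\}^2$. For $x>0$ the best response is $(1+\tau)x/(2+\tau)$. So all positive initial points lead to $0$, although $U(x)=-x^2/2$ for $x<0$.

\section{Application to Sparse Regression}\label{sec:app}
The experiments in~\cite{NSSN} concern the problem
\[
\min_{x\in[k_L,k_U]^n}\ \sum_i\|\mathbf D_ix-\mathbf b_i\|^2+\lambda_0\sum_j\log(1+\theta_0|x_j|),
\]
where $\lambda_0,\theta_0>0$ and $k_L<k_U$. We report no new experiments, but state what our results imply for it. As in~\cite{NSSN}, take $\lambda_0\theta_0\|x\|_1$ as the regularizer and move the rest of the penalty into the smooth part. This part is $C^2$, because $\theta_0|u|-\log(1+\theta_0|u|)$ has second derivative $\theta_0^2/(1+\theta_0|u|)^2$.

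The objective is subanalytic and continuous on a compact box. By Theorem~\ref{thm:main}, the agents converge to one stationary point $\xs$ from every initialization. Suppose that strict complementarity holds there, that is, $-\nabla F(\xs)$ lies in the relative interior of $\partial R(\xs)$. Then $\prox_R$ is locally affine, $Q=0$, and $\Pi$ selects the coordinates with $\xs_j\notin\{0,k_L,k_U\}$. In the setting of Theorem~\ref{thm:saddle}, for almost every initialization, any such limit has a positive semidefinite Hessian on these coordinates.

\section{Conclusions}
We have shown that block-wise gradient tracking on nonsmooth constrained problems has convergent iterates under the KL property, and that it generically finds local minimizers. Some limitations remain. Our constants are exponential in $N$ and $M$, as is usual in worst-case push-sum bounds. We do not claim that the logarithm in $\bar\gamma$ is necessary. Theorem~\ref{thm:saddle} gives no bound on the time needed to leave a saddle.

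\appendix[Convergence Analysis]
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\noindent\textbf{Structure of the proof:}
Part~A collects facts about best responses and active manifolds. Parts~B and~C bound the network errors and derive a descent inequality. They do so for \emph{arbitrary} directions $\Delta_i^t$, so that the results can be used twice. Part~D applies them to the algorithm and proves Theorem~\ref{thm:main}. Part~E applies them to the difference of two trajectories and proves Theorem~\ref{thm:saddle}. Unnumbered positive constants $c,C$ may change from line to line.

\subsection{Technical Preliminaries}
Let $G_{i,\ell}(u,x)=\nabla\tilde f_{i,\ell}(u;x)-\nabla_\ell f_i(x)$. This map is $\tau$-strongly monotone in $u$, is $\hat L$-Lipschitz in $x$, and vanishes when $u=x_\ell$. Hence
\begin{equation}\label{eq:G}
\ip{G_{i,\ell}(u,x)}{u-x_\ell}\ge\tau\|u-x_\ell\|^2,\qquad \|G_{i,\ell}(u,x)\|\le\hat L\|u-x_\ell\| .
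\end{equation}
The optimality condition for~\eqref{eq:br} is
\begin{equation}\label{eq:opt}
\xi_{i,\ell}^t:=-Ny_{i,\ell}^t-G_{i,\ell}(\tx_{i,\ell}^t,x_i^t)\in\partial R_\ell(\tx_{i,\ell}^t).
\end{equation}
By monotonicity of $\partial R_\ell$, the best responses to two inputs $(x,y)$ and $(x',y')$ satisfy
\begin{equation}\label{eq:lip}
\tau\|\tx-\tx'\|\le\hat L\|x-x'\|+N\|y-y'\| .
\end{equation}
If $\xs$ is stationary, the best response to $(\xs,\nabla F(\xs)/N)$ is $\xs_\ell$. Finally, convexity of $R$ and smoothness of $F$ give, for $z,x\in\KK$ with $\partial U(z)\neq\emptyset$,
\begin{equation}\label{eq:weak}
U(z)-U(x)\le\dist(0,\partial U(z))\,\|z-x\|+\tfrac L2\|z-x\|^2 .
\end{equation}

The next lemma is a version of a computation in~\cite{DD}.

\begin{lemma}\label{lem:active}
If $F$ is $C^2$, every active strict saddle is a regular strict saddle.
\end{lemma}
\begin{proof}
Let $\Psi$ be a local $C^2$ parametrization of $\MM$ such that $\Psi(0)=\xs$ and $\Upsilon=D\Psi(0)$ has orthonormal columns. The convex function $R+\ip{\nabla F(\xs)}{\cdot}$ is minimized at $\xs$. Its composition with $\Psi$ is $C^2$, so it has a Hessian $Q_0\succeq0$ at $0$. The Hessian of $U\circ\Psi$ at $0$ is then $\Upsilon^\top\nabla^2F(\xs)\Upsilon+Q_0$.

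Let $u$ be near $u^\star=\xs-\nabla F(\xs)$. The point $z=\prox_R(u)$ is near $\xs$, and $u-z+\nabla F(z)\in\partial U(z)$ is small. Thus $z=\Psi(\lambda)$, where $\lambda$ is a critical point near $0$ of $R(\Psi(\lambda))+\frac12\|\Psi(\lambda)-u\|^2$. At $(0,u^\star)$, the Hessian of this function in $\lambda$ is $I+Q_0$. By the implicit function theorem, $\prox_R$ is $C^1$ near $u^\star$, with $Z=\Upsilon(I+Q_0)^{-1}\Upsilon^\top$. Hence $\Pi=\Upsilon\Upsilon^\top$ and $Q=\Upsilon Q_0\Upsilon^\top$, so $\Upsilon^\top\HH\Upsilon$ is the Hessian of $U\circ\Psi$ at $0$.
\end{proof}

\subsection{Consensus and Tracking Errors}
In Parts~B and~C, constants depend only on $(N,M,\kappa)$.

A \emph{run from epoch $k_0$} is a sequence $(x_i^t,y_i^t,\Delta_i^t)_{t\ge k_0T}$ that obeys~\eqref{eq:x} and~\eqref{eq:y} with $g_i^t=\nabla f_i(x_i^t)$. We require that $x_i^t,\,x_i^t+\Delta_i^t\in\KK$, that $\Delta_i^t$ be supported on block $\ell_i^t$, and that
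\begin{equation}\label{eq:cons}
\sum_i\phi_{i,\ell}^ty_{i,\ell}^t=\sum_ig_{i,\ell}^t\quad\text{for all }\ell
\end{equation}
at $t=k_0T$. We do not require~\eqref{eq:br}. The algorithm generates a run from epoch $0$. Since $\sum_i\phi_{i,\ell}^{t+1}W_{ij\ell}^t=\phi_{j,\ell}^t$, identity~\eqref{eq:cons} persists along any run, and
\begin{equation}\label{eq:avg}
\bs_\ell^{t+1}=\bs_\ell^t+\frac{\gamma^t}N\sum_i\phi_{i,\ell}^t\Delta_{i,\ell}^t .
\end{equation}

Put $\alpha_k=\gamma^{kT}$, $\varrho=\sqrt\rho$, $\bar I_k=I_k\cup\{(k+1)T\}$, and
\begin{gather*}
\omega^t=\Big(\sum_\ell\osc(x_{:,\ell}^t)^2\Big)^{1/2}+\frac1\Lambda\Big(\sum_\ell\osc(y_{:,\ell}^t)^2\Big)^{1/2},\\
p_k^2=\sum_{t\in I_k}\sum_i\|\Delta_i^t\|^2,\qquad a_k^2=\sum_{t\in I_k}\sum_i\|\gamma^t\Delta_i^t\|^2,\qquad
b_{k_0-1}=\omega^{k_0T},\quad b_k=\varrho b_{k-1}+a_k,\\
X_k^2=\sum_\ell\max_{i,\,t\in\bar I_k}\|x_{i,\ell}^t-\bs_\ell^{kT}\|^2,\qquad
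E_k^2=\sum_\ell\max_{i,\,t\in\bar I_k}\|Ny_{i,\ell}^t-\nabla_\ell F(s_k)\|^2 .
\end{gather*}

\begin{lemma}\label{lem:err}
There is $C_1\ge1$ such that every run satisfies, for $k\ge k_0$,
\[
\|s_{k+1}-s_k\|\le C_1a_k,\qquad X_k\le C_1b_k,\qquad E_k\le C_1\Lambda b_k,\qquad \omega^{(k+1)T}\le4C_1b_k .
\]
\end{lemma}
\begin{proof}
To simplify the indices, let $k_0=0$. Write $a_k^2=\sum_\ell a_{k,\ell}^2$ according to blocks. Block $\ell$ is selected at most $NM$ times in an epoch, so
\begin{equation}\label{eq:l1}
\sum_{t\in I_k}\sum_i\|\gamma^t\Delta_{i,\ell}^t\|\le\sqrt{NM}\,a_{k,\ell}.
\end{equation}
By~\eqref{eq:avg}, $\bs_\ell^t$ moves by at most $Ca_{k,\ell}$ within $\bar I_k$. This proves the first bound. Unrolling~\eqref{eq:x} and using Proposition~\ref{prop:mix}, we get
\[
\hat X_{k,\ell}:=\max_{t\in\bar I_k}\osc(x_{:,\ell}^t)\le C\Big(\rho^k\osc(x_{:,\ell}^0)+\sum_{m\le k}\rho^{k-m}a_{m,\ell}\Big).
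\]
Let $\hat b_k=\rho^k\omega^0+\sum_{m\le k}\rho^{k-m}a_m$, so that $\hat b_k\le Cb_k$. By Minkowski's inequality, both $(\sum_\ell\hat X_{k,\ell}^2)^{1/2}$ and $X_k$ are at most $C\hat b_k$.

During epoch $k$, the block $x_{i,\ell}^t$ changes at most $NM$ times, each time by at most $\hat X_{k,\ell}+a_{k,\ell}$. Lemma~\ref{lem:chain}, applied to each agent, shows that
\[
\hat g_{k,\ell}:=\max_{i,\,t\in\bar I_k}\|g_{i,\ell}^t-g_{i,\ell}^{kT}\|
\quad\text{satisfies}\quad\Big(\sum_\ell\hat g_{k,\ell}^2\Big)^{1/2}\le C\Lambda\hat b_k .
\]
Unrolling~\eqref{eq:y} gives
\[
y_{:,\ell}^t=W_\ell^{t:0}y_{:,\ell}^0+\sum_{t'<t}W_\ell^{t:t'}\Big((g_{j,\ell}^{t'+1}-g_{j,\ell}^{t'})/\phi_{j,\ell}^{t'}\Big)_{j=1}^N .
\]
If no agent selects $\ell$ at time $t'$, then $W_\ell^{t:t'}=W_\ell^{t:t'+1}$ and $\phi_{j,\ell}^{t'}=\phi_{j,\ell}^{t'+1}$. So the terms with $t'\in I_m$ telescope into at most $NM+1$ terms. In each of them, the matrix acts on a tuple of oscillation at most $4\hat g_{m,\ell}/\eta$. Since $(j+1)\rho^j\le C\varrho^j$, it follows that
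\[
\Big(\sum_\ell\max_{t\in\bar I_k}\osc(y_{:,\ell}^t)^2\Big)^{1/2}\le C\Lambda\Big(\rho^k\omega^0+\sum_{m\le k}\rho^{k-m}\hat b_m\Big)\le C\Lambda b_k .
\]
By~\eqref{eq:cons}, for $t\in\bar I_k$,
\[
\|Ny_{i,\ell}^t-\nabla_\ell F(s_k)\|\le N\osc(y_{:,\ell}^t)+N\hat g_{k,\ell}+\sum_j\|\nabla_\ell f_j(x_j^{kT})-\nabla_\ell f_j(s_k)\| .
\]
The Euclidean norm over $\ell$ of the last sum is at most $LX_k$. This proves the bound on $E_k$. Finally, $\omega^{(k+1)T}\le2X_k+2E_k/\Lambda$.
\end{proof}

\subsection{Lyapunov Function and Descent Inequality}
For a run and a weight $\sigma>0$, define
\begin{gather*}
V^t=F(\bs^t)+\frac1N\sum_{i,\ell}\phi_{i,\ell}^tR_\ell(x_{i,\ell}^t),\qquad
\LL_k^\sigma=V^{kT}+\sigma\Lambda b_{k-1}^2,\\
D_i^t=R(x_i^t)-R(x_i^t+\Delta_i^t)-N\ip{y_i^t}{\Delta_i^t}.
\end{gather*}
The function $V^t$ is adapted from~\cite{NSSN}. By Jensen's inequality, $\LL_k^\sigma\ge U(s_k)$.

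\begin{proposition}\label{prop:desc}
There is $\sigma_0\ge1$ such that, for every $\sigma\ge\sigma_0$, every run, and every epoch with $\alpha_k\le\gamma(\sigma):=\eta(1-\varrho)\tau/(4N\sigma\Lambda)$,
\begin{equation}\label{eq:desc}
\LL_{k+1}^\sigma\le\LL_k^\sigma-\sum_{t\in I_k}\sum_i\frac{\gamma^t}N\Big(\phi_{i,\ell_i^t}^tD_i^t-\frac{\eta\tau}2\|\Delta_i^t\|^2\Big)-\Lambda b_k^2 .
\end{equation}
\end{proposition}
\begin{proof}
Convexity of $R_\ell$ and $\gamma^t\le1$ give
\[
\sum_i\phi_{i,\ell}^{t+1}R_\ell(x_{i,\ell}^{t+1})\le\sum_i\phi_{i,\ell}^t\Big[(1-\gamma^t)R_\ell(x_{i,\ell}^t)+\gamma^tR_\ell(x_{i,\ell}^t+\Delta_{i,\ell}^t)\Big].
\]
Divide by $N$ and sum over $\ell$ and $t\in I_k$. Add the descent lemma for $F$ between $s_k$ and $s_{k+1}$, and use~\eqref{eq:avg}. We obtain
\[
V^{(k+1)T}-V^{kT}\le\sum_{t\in I_k}\sum_i\frac{\gamma^t\phi_{i,\ell_i^t}^t}N\Big(-D_i^t+\ip{\nabla F(s_k)-Ny_i^t}{\Delta_i^t}\Big)+\frac L2C_1^2a_k^2 .
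\]
By~\eqref{eq:l1}, the inner products contribute at most $CE_ka_k$. By Lemma~\ref{lem:err} and $a_k\le b_k$, they and the last term add up to at most $C_2\Lambda b_k^2$.

Choose $\sigma_0\ge C_2+1$ with $(\sigma_0+C_2+1)\varrho\le\sigma_0$. Convexity of the square gives $b_k^2\le\varrho b_{k-1}^2+a_k^2/(1-\varrho)$. So for $\sigma\ge\sigma_0$,
\[
(\sigma+C_2+1)\Lambda b_k^2\le\sigma\Lambda b_{k-1}^2+\frac{2\sigma\Lambda}{1-\varrho}a_k^2
\le\sigma\Lambda b_{k-1}^2+\frac{\eta\tau}{2N}\sum_{t\in I_k}\sum_i\gamma^t\|\Delta_i^t\|^2 .
\]
Adding the two estimates proves~\eqref{eq:desc}.
\end{proof}

The regularizer entered this proof only through its convexity and block separability. We set
\begin{equation}\label{eq:gam}
c_0=\frac{\eta(1-\varrho)}{4N\sigma_0},\qquad\text{so that}\qquad\bar\gamma=\gamma(\sigma_0).
\end{equation}

\subsection{Convergence of the Iterates}
We prove Theorem~\ref{thm:main}. Consider the run generated by the algorithm. Write $\LL_k=\LL_k^{\sigma_0}$ and $S_k=\sum_{t\in I_k}\sum_i\gamma^tD_i^t$.

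\smallskip\noindent\textbf{Step 1 -- Consensus and complexity.}
By~\eqref{eq:G} and~\eqref{eq:opt}, $D_i^t\ge\tau\|\Delta_i^t\|^2$. Hence, for all $k$ with $\alpha_k\le\bar\gamma$,
\begin{equation}\label{eq:dec}
\LL_k-\LL_{k+1}\ge\frac\eta{2N}S_k+\Lambda b_k^2,\qquad \tau\alpha_{k+1}p_k^2\le S_k,\qquad \tau a_k^2\le\alpha_kS_k .
\end{equation}
Since $\LL_k\ge U(s_k)\ge\inf U$, the series $\sum S_k$ and $\sum b_k^2$ converge, and $U(s_k)$ is bounded above. Also $\|\bs^t-s_k\|\le X_k$ for $t\in\bar I_k$. Lemma~\ref{lem:err} now gives (i) and the boundedness claim in (ii).

The vectors in~\eqref{eq:opt} that belong to the blocks of $z_{i,k}$ form an element of $\partial R(z_{i,k})$. Therefore
\begin{equation}\label{eq:z}
\|z_{i,k}-s_k\|\le X_k+p_k,\qquad \dist(0,\partial U(z_{i,k}))\le L(X_k+p_k)+E_k+\hat Lp_k .
\end{equation}
It follows that $J_k\le C(\Lambda b_k+\hat Lp_k)$. If $\gamma^0\le\bar\gamma$, then $\alpha_{k+1}\Lambda\le\tau\le\hat L^2/\tau$, and~\eqref{eq:dec} gives
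\[
\alpha_{k+1}J_k^2\le C(\hat L^2/\tau)(\LL_k-\LL_{k+1}).
\]
For a common initial point, $\LL_0\le U(x^0)+2\sigma_0\zeta^2/\Lambda$. Summing over $k$ proves (iii).

In the rest of Part~D, constants may depend on anything except the time indices, and $k$ is large enough that $\alpha_k\le\bar\gamma$. Put $z_k=z_{1,k}$ and $q_k^2=b_k^2+\sum_{t\in I_k}\sum_iD_i^t$. Then $p_k+X_k+E_k\le Cq_k$, and
\begin{equation}\label{eq:decq}
\LL_k-\LL_{k+1}\ge c\,\alpha_{k+1}q_k^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2 -- Comparison with $U(z_k)$.}
We claim that, for some $C_3$,
\begin{equation}\label{eq:key}
\|z_k-s_k\|+\dist(0,\partial U(z_k))\le C_3q_k,\qquad \LL_{k+1}\le U(z_k)+C_3q_k^2 .
\end{equation}
The first bound follows from~\eqref{eq:z}. For the second, fix $\ell$ and let $h_\ell=R_\ell+\ip{\nabla_\ell F(s_k)}{\cdot}$. Suppose that agent $j$ selects $\ell$ at a time $t\in I_k$. Then $\xi_{j,\ell}^t+\nabla_\ell F(s_k)$ is a subgradient of $h_\ell$ at $\tx_{j,\ell}^t$, of norm at most $Cq_k$. Moreover, $\|\tx_{j,\ell}^t-(z_k)_\ell\|\le Cq_k$. Thus
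\begin{align*}
h_\ell(\tx_{j,\ell}^t)&\le h_\ell((z_k)_\ell)+Cq_k^2,\\
h_\ell(x_{j,\ell}^t)-h_\ell(\tx_{j,\ell}^t)&=D_j^t+\ip{Ny_{j,\ell}^t-\nabla_\ell F(s_k)}{\Delta_{j,\ell}^t}\le Cq_k^2 .
\end{align*}
So every broadcast point $x_{j,\ell}^t+\gamma^t\Delta_{j,\ell}^t$ of the epoch lies in the convex set
\[
\Omega_\ell=\{u:h_\ell(u)\le h_\ell((z_k)_\ell)+Cq_k^2\}.
\]
When agent $i$ selects $\ell$, its next copy of that block is a convex combination of broadcast points, so it lies in $\Omega_\ell$. For the rest of the epoch, this copy is mixed only with broadcast points. Every agent selects $\ell$ during the epoch, so $x_{i,\ell}^{(k+1)T}\in\Omega_\ell$ for all $i$.

Averaging with the weights $\phi_{i,\ell}^{(k+1)T}/N$ and summing over $\ell$ gives
\[
V^{(k+1)T}\le F(s_{k+1})+\ip{\nabla F(s_k)}{z_k-s_{k+1}}+R(z_k)+Cq_k^2\le U(z_k)+Cq_k^2 .
\]
The last inequality expands $F(s_{k+1})$ and $F(z_k)$ about $s_k$. Since $b_k\le q_k$, the claim follows.

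\smallskip\noindent\textbf{Step 3 -- Limit points.}
Let $\xs$ be a limit point of $\{\bs^t\}$, so that $s_{k_j}\to\xs$ along a subsequence. Fix $\varepsilon>0$. By~\eqref{eq:decq} and $\sum_k(\alpha_k-\alpha_{k+1})\le1$, we have $\sum_{k:q_k\ge\varepsilon}\alpha_k<\infty$. Since $\sum_k\alpha_k=\infty$, there is a first index $k_j'\ge k_j$ with $q_{k_j'}<\varepsilon$. Since $2a_k\le\alpha_k+S_k/\tau$, we also have $\sum_{k:q_k\ge\varepsilon}a_k<\infty$. Hence $\|s_{k_j'}-s_{k_j}\|\to0$.

Letting $\varepsilon\downarrow0$, a diagonal argument yields a subsequence along which $s_k\to\xs$ and $q_k\to0$. The graph of $\partial U$ is closed, so~\eqref{eq:key} shows that $\xs$ is stationary. This completes (ii).

Along the same subsequence, \eqref{eq:weak} and~\eqref{eq:key} give $\lim\LL_k\le U(\xs)$. Lower semicontinuity and $\LL_k\ge U(s_k)$ give the reverse inequality. Thus $e_k:=\LL_k-U(\xs)$ decreases to $0$.

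\smallskip\noindent\textbf{Step 4 -- Finite length.}
We adapt the scheme of~\cite{AB,ABS}. Assume the KL property at $\xs$. There is $\delta>0$ such that, for all large $k$ with $\|s_k-\xs\|\le\delta$ and $e_{k+1}>0$,
\begin{equation}\label{eq:alt}
2C_3q_k^2\ge e_{k+1}\qquad\text{or}\qquad C_3q_k\,\psi'(e_{k+1}/2)\ge1 .
\end{equation}
Indeed, suppose that the first inequality fails. Then $q_k$ is small, so $\|z_k-\xs\|\le2\delta$. By~\eqref{eq:key} and~\eqref{eq:weak}, $e_{k+1}/2\le U(z_k)-U(\xs)<\delta_0$ if $\delta$ is small. The KL inequality at $z_k$ and the monotonicity of $\psi'$ give the second inequality.

Put $\Phi(e)=\psi(e/4)+\sqrt e$. For large $k$ with $\|s_k-\xs\|\le\delta$, we claim that
\begin{equation}\label{eq:len}
\alpha_{k+1}q_k\le C\big(\Phi(e_k)-\Phi(e_{k+1})\big).
\end{equation}
If $e_{k+1}\le e_k/2$, then~\eqref{eq:decq} gives $\alpha_{k+1}q_k\le C\sqrt{e_k}\le C(\sqrt{e_k}-\sqrt{e_{k+1}})$. Otherwise, \eqref{eq:alt} gives $\Phi'(e_k)q_k\ge c$, and the claim follows from concavity and~\eqref{eq:decq}.

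Suppose now that $k$ is large and that $s_k,\dots,s_{k'}$ all lie within $\delta$ of $\xs$. Split the indices $m\in[k,k']$ into two groups. If $\alpha_{m+1}\ge\alpha_m/2$, then $a_m\le\alpha_mp_m\le C\alpha_{m+1}q_m$, and~\eqref{eq:len} applies. Over the other indices, $\sum\alpha_m\le2\sum(\alpha_m-\alpha_{m+1})\le2$. For these, \eqref{eq:dec} and the Cauchy--Schwarz inequality give $\sum a_m\le C\sqrt{e_k}$. Altogether,
\begin{equation}\label{eq:tail}
\sum_{m=k}^{k'}\|s_{m+1}-s_m\|\le C_1\sum_{m=k}^{k'}a_m\le C\Phi(e_k).
\end{equation}
Choose a large $k$ with $\|s_k-\xs\|+C\Phi(e_k)<\delta$. By induction on $k'$, all later $s_m$ stay within $\delta$ of $\xs$. Hence $\sum a_m<\infty$, $\sum b_m<\infty$ and $s_m\to\xs$. Since $\|x_i^{t+1}-x_i^t\|\le2X_m$ for $t\in I_m$, statement (iv) follows.

\smallskip\noindent\textbf{Step 5 -- Rates.}
An exponent below $1/2$ implies the exponent $1/2$, so assume $\theta\ge1/2$. For large $k$, either alternative in~\eqref{eq:alt} gives $q_k\ge ce_{k+1}^\theta$. Thus
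\[
e_k-e_{k+1}\ge c\,\alpha_{k+1}e_{k+1}^{2\theta}.
\]
Note that $T\sum_{m\le k}\alpha_m\ge\Gamma_{kT}$. For $\theta=1/2$, the recursion gives $e_k\le C\exp(-c\Gamma_{kT})$.

For $\theta>1/2$ and $e_{k+1}>0$, we have $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge c\,\alpha_{k+1}$. If $e_{k+1}\ge e_k/2$, this follows from the recursion and the convexity of $e\mapsto e^{1-2\theta}$. Otherwise, the left side is at least $(2^{2\theta-1}-1)e_k^{1-2\theta}\ge c$. Summing gives $e_k\le C\Gamma_{kT}^{-1/(2\theta-1)}$.

Let $\varepsilon_k$ be the bound claimed in (v) at $t=kT$. Since $\Phi(e)\le Ce^{1-\theta}$ for small $e$, \eqref{eq:tail} gives $\|s_k-\xs\|+a_k\le C\varepsilon_k$. After decreasing $c$ if necessary, $\varepsilon_{k-1}\le\varrho^{-1/2}\varepsilon_k$ for large $k$. The recursion $b_k=\varrho b_{k-1}+a_k$ then gives $b_k\le C\varepsilon_k$. Lemma~\ref{lem:err} and $\Gamma_{(k+1)T}\le\Gamma_{kT}+T$ yield (v). \hfill$\square$

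\subsection{Avoidance of Nonsmooth Saddles}
We prove Theorem~\ref{thm:saddle}. Two ideas come from dynamical systems: indefinite Lyapunov functions for pairs of orbits~\cite{Lew}, and the squeezing estimates used for inertial manifolds~\cite{FST}.

Write $w^t=(x_i^t,y_i^t)_{i=1}^N$ and $\|x^t\|=\max_i\|x_i^t\|$, and likewise for $y^t$ and $g^t$. Put $\|w^t\|=\|x^t\|+\|y^t\|$, $m^t=\|\bs^t\|$ and $\mu=\rho^{1/(4T)}$.

\smallskip\noindent\textbf{Step 1 -- The average controls the state.}
Call a sequence $(x,y,\Delta,g)_{t\ge t_0}$ \emph{tame} if it obeys~\eqref{eq:x}, \eqref{eq:y} and~\eqref{eq:cons}, and
\[
\|g_i^t\|\le L\|x_i^t\|,\qquad \|\Delta_i^t\|\le\big(1+(N+\hat L)/\tau\big)\|w^t\| .
\]

\begin{lemma}\label{lem:slave}
There are $\gamma_1>0$ and $C$, depending only on the parameters listed in Theorem~\ref{thm:saddle}, such that for $\gamma^0\le\gamma_1$ every tame sequence satisfies
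\begin{equation}\label{eq:sq}
\|w^t\|\le C\big(m^t+\mu^{2(t-t_0)}\|w^{t_0}\|\big).
\end{equation}
If also $\|w^{t_0}\|\le(1+L)m^{t_0}$, then for all $t\ge t_0$,
\begin{equation}\label{eq:slow}
\|w^t\|\le Cm^t,\qquad \mu m^t\le m^{t+1}\le2m^t .
\end{equation}
\end{lemma}
\begin{proof}
For $t_0\le j\le t$, Proposition~\ref{prop:mix}, \eqref{eq:cons} and~\eqref{eq:avg} give
\begin{align}
m^j&\le m^t+C\gamma^0\sum_{j\le j'<t}\|w^{j'}\|,\notag\\
\|x^j\|&\le m^j+C\mu^{4(j-t_0)}\|x^{t_0}\|+C\gamma^0\sum_{t_0\le j'<j}\mu^{4(j-j')}\|w^{j'}\|,\notag\\
\|y^j\|&\le C\mu^{4(j-t_0)}\|y^{t_0}\|+C\sum_{t_0\le j'\le j}\mu^{4(j-j')}\|g^{j'}\|.\label{eq:T}
\end{align}
Let $\bar w=\max_{t_0\le j\le t}\mu^{2(t-j)}\|w^j\|$. Multiply the three inequalities by $\mu^{2(t-j)}$, substitute each into the next using $\|g^j\|\le L\|x^j\|$, and sum the geometric series. The result is
\[
\bar w\le C\big(m^t+\mu^{2(t-t_0)}\|w^{t_0}\|+\gamma^0\bar w\big).
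\]
This proves~\eqref{eq:sq} when $C\gamma^0\le1/2$.

We prove~\eqref{eq:slow} by induction. If it holds before time $t$, then $\mu^{t-t_0}m^{t_0}\le m^t$. So~\eqref{eq:sq} gives $\|w^t\|\le Cm^t$, with a constant independent of $t$. By~\eqref{eq:avg}, $|m^{t+1}-m^t|\le C\gamma^0m^t\le(1-\mu)m^t$ if $\gamma_1$ is small.
\end{proof}

We define
\[
\sigma_1=16C_1^2\sigma_0,\qquad \hat\gamma=\min\{\gamma_1,\gamma(\sigma_1)\},
\]
and assume $\gamma^0\le\hat\gamma$. No further condition will be placed on the step-sizes.

\smallskip\noindent\textbf{Step 2 -- Reduction to a local statement.}
Fix a regular strict saddle $\xs$ and offsets $o_1,\dots,o_N\in\R^n$. Let $\mathcal S(\delta,k_0)$ be the set of $v\in\R^n$ for which the initial points $x_i^0=o_i+v$ lie in $\KK$ and produce a trajectory with
\begin{equation}\label{eq:stay}
\|x_i^t-\xs\|+\|Ny_i^t-\nabla F(\xs)\|\le\delta\qquad\text{for all $i$ and all }t\ge t_0:=k_0T .
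\end{equation}
By~\eqref{eq:lip}, this is a closed condition on the initial points. We will find $\delta=\delta(\xs)>0$, independent of the offsets, such that $\mathcal S(\delta,k_0)$ is null for all large $k_0$.

This suffices. By Theorem~\ref{thm:main}(i), a trajectory whose average converges to a point within $\delta/(2+2L)$ of $\xs$ satisfies~\eqref{eq:stay} for all large $k_0$. Countably many of these open balls cover the set of regular strict saddles. Zero offsets give the claim for a common initial point. Fubini's theorem, with $o_1=0$ and the other offsets varying, gives the claim on $\KK^N$.

We will choose parameters in the order $\nu,\beta,k',\varepsilon,\delta$, with $\nu\le1\le\beta$ and $\varepsilon\le1/\beta$. From now on, constants may depend on $\xs$. They do not depend on these parameters, on $k_0$, or on the initial points, unless this is indicated.

\smallskip\noindent\textbf{Step 3 -- Linearization.}
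Put $H_i=\nabla^2f_i(\xs)$ and $H=\sum_iH_i$. Since $\KK$ is the closure of its interior, $\|H_i\|\le L_i$. For the same reason, we may differentiate the identity $G_{i,\ell}(x_\ell,x)=0$ at $\xs$. This shows that the derivative of $G_{i,\ell}$ at $(\xs_\ell,\xs)$ has the form $(u,x)\mapsto P_{i,\ell}(u-x_\ell)$. By~\eqref{eq:G}, $\ip{P_{i,\ell}u}{u}\ge\tau\|u\|^2$ and $\|P_{i,\ell}\|\le\hat L$.

Take distinct $v,v'\in\mathcal S(\delta,k_0)$. From here on, $(x,y^\circ,\Delta,g)$ denotes the \emph{difference} of their trajectories. By~\eqref{eq:lip}, it is tame from time $0$. It starts with $x_i^0=v-v'$ and $\|y_i^{\circ,0}\|\le L\|v-v'\|$. So it satisfies~\eqref{eq:slow}, and in particular
\begin{equation}\label{eq:inj}
m^t\ge\mu^t\|v-v'\| .
\end{equation}

If $\delta$ is small enough in terms of $\varepsilon$, then $\|g_i^t-H_ix_i^t\|\le\varepsilon m^t$ for $t\ge t_0$. Let $y^{\rm err}$ solve~\eqref{eq:y} with the signals $g_i^t-H_ix_i^t$ in place of $g_i^t$, starting from $(g_i^{t_0}-H_ix_i^{t_0})_\ell/\phi_{i,\ell}^{t_0}$. Estimate~\eqref{eq:T} uses only~\eqref{eq:y} and~\eqref{eq:cons}, so it applies to $y^{\rm err}$. With~\eqref{eq:slow}, it gives $\|y^{{\rm err},t}\|\le C\varepsilon m^t$. Put $y=y^\circ-y^{\rm err}$. Then $(x,y,\Delta)$ is a run from epoch $k_0$ for the quadratic costs $\frac12\ip{x}{H_ix}$ on $\R^n$, and it still satisfies~\eqref{eq:slow}.

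Fix $t\ge t_0$, an agent $i$ and $\ell=\ell_i^t$, and omit these indices. By~\eqref{eq:opt}, both original trajectories satisfy $\tx=\prox_{R_\ell}(\tx+\xi)$. By~\eqref{eq:lip} and~\eqref{eq:stay}, both arguments lie within $C\delta$ of $\xs_\ell-\nabla_\ell F(\xs)$. The maps $\prox_{R_\ell}$ and $G_{i,\ell}$ are $C^1$ near the relevant points. So for small $\delta$, the differences $\tx=x+\Delta$ and $\xi$ satisfy
\[
\tx=Z(\tx+\xi)+O(\varepsilon m^t),\qquad \xi=-Ny-P\Delta+O(\varepsilon m^t).
\]
Applying $\Pi^\perp$ and $Z^\dagger$ to the first relation gives
\begin{equation}\label{eq:lin}
\|\Pi^\perp\tx\|+\|\Pi(Q\tx+Ny+P\Delta)\|\le C\varepsilon m^t .
\end{equation}

Call a run for the quadratic costs \emph{nearly linear} if it satisfies~\eqref{eq:slow} and~\eqref{eq:lin}, with the constants just obtained. Call it \emph{linear} if the left side of~\eqref{eq:lin} is always zero. On the range of $\Pi$, the matrix $\Pi(Q+P)\Pi$ is positive definite with modulus $\tau$. So in a linear run, $\tx$ is a uniquely determined linear function of $(x,y)$, and $\tau\|\tx\|\le\hat L\|x\|+N\|y\|$. In a nearly linear run, $\tx$ differs from this function by at most $C\varepsilon m^t$. In particular, linear runs form a vector space of tame sequences, and one starts from each state that satisfies~\eqref{eq:cons}.

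Let $\mathbf e$ be a unit eigenvector of $\HH$ with eigenvalue $-2\chi<0$. Then $\Pi\mathbf e=\mathbf e$. The \emph{reference run} $\hat w$ is the linear run that starts at time $t_0$ from $\hat x_i=\mathbf e$ and $\hat y_i=H\mathbf e/N$. By Lemma~\ref{lem:slave} it satisfies~\eqref{eq:slow}. So it is nearly linear, and its average $\hat s^t$ never vanishes.

\smallskip\noindent\textbf{Step 4 -- An invariant cone.}
Pair the quadratic costs with the convex, block-separable regularizer
\[
R^\beta(u)=\tfrac12\ip{u}{Qu}+\tfrac\beta2\|\Pi^\perp u\|^2 .
\]
From now on, $V$, $\LL^\sigma$ and $D_i^t$ refer to this model. Proposition~\ref{prop:desc} applies for $\sigma\in\{\sigma_0,\sigma_1\}$, whatever the size of $Q$ and $\beta$. Consider a nearly linear run from any epoch $k_1\ge k_0$. Put $m_k=m^{kT}$, and redefine $q_k^2=p_k^2+b_k^2$. We derive three estimates.

First, let $\pi=Q\tx+Ny+P\Delta$, with indices omitted as before. By~\eqref{eq:slow} and~\eqref{eq:lin},
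\[
|\ip{\pi}{\Delta}|\le\|\Pi\pi\|\|\Delta\|+\|\pi\|\|\Pi^\perp\Delta\|\le C\varepsilon(m^t)^2+Cm^t\|\Pi^\perp x\| .
\]
Using $Q\succeq0$, Young's inequality and $\varepsilon\le1/\beta$, we get
\[
D_i^t\ge\ip{P\Delta}{\Delta}-\ip{\pi}{\Delta}+\tfrac\beta2\big(\|\Pi^\perp x\|^2-\|\Pi^\perp\tx\|^2\big)\ge\tau\|\Delta\|^2-C(m^t)^2/\beta .
\]
Since $m^t\le2^Tm_k$ for $t\in\bar I_k$, inequality~\eqref{eq:desc} yields
\begin{equation}\label{eq:c1}
\LL_{k+1}^\sigma-\LL_k^\sigma\le-c\,\alpha_{k+1}q_k^2+C\alpha_km_k^2/\beta .
\end{equation}

Second, apply~\eqref{eq:lin} to one selection of each block in $I_k$. By Lemma~\ref{lem:err}, replacing $\tx$, $Ny$ and $P\Delta$ by the corresponding blocks of $s_k$, $Hs_k$ and $0$ costs at most $Cq_k$. So $\|\Pi^\perp s_k\|$ and $\|\Pi(Q+H)s_k\|$ are at most $C(q_k+\varepsilon m_k)$, and hence so is $\|\HH s_k\|$. By Jensen's inequality,
\[
\LL_k^\sigma\ge\tfrac12\ip{s_k}{Hs_k}+R^\beta(s_k)\ge\tfrac12\ip{s_k}{\HH s_k}-Lm_k\|\Pi^\perp s_k\|+\tfrac\beta2\|\Pi^\perp s_k\|^2 .
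\]
Diagonalizing $\HH$ shows that $\ip{u}{\HH u}\ge-C\|\HH u\|^2$ for all $u$. Therefore, for some $C_4$,
\begin{equation}\label{eq:c2}
\LL_k^\sigma\ge-C_4\big(q_k^2+m_k^2/\beta\big).
\end{equation}

Third, \eqref{eq:slow}, \eqref{eq:lin} and Lemma~\ref{lem:err} give
\begin{equation}\label{eq:c3}
p_k\le Cm_k,\qquad |m_{k+1}^2-m_k^2|\le C\alpha_km_kp_k .
\end{equation}

Let $\alpha_\infty=\lim\alpha_k$. For $\nu'\in\{\nu,3\nu\}$, define
\[
\CC_k=\LL_k^\sigma+\big(\nu'+C_5(\alpha_k-\alpha_\infty)\big)m_k^2 .
\]
The constant $C_5$ is chosen next, and $k_0$ is taken so large that $C_5(\alpha_{k_0}-\alpha_\infty)\le\nu$. By~\eqref{eq:c1} and~\eqref{eq:c3},
\[
\CC_{k+1}-\CC_k\le-c\,\alpha_{k+1}q_k^2+C\alpha_k\big(m_k^2/\beta+\nu m_kp_k\big)-C_5(\alpha_k-\alpha_{k+1})m_k^2,
\]
where $C$ does not depend on $C_5$. Since $p_k\le Cm_k$ and $\nu\le1\le\beta$, a fixed large $C_5$ gives
\begin{equation}\label{eq:c4}
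\CC_{k+1}-\CC_k\le\alpha_{k+1}\big(-cq_k^2+Cm_k^2/\beta+C\nu m_kq_k\big).
\end{equation}

Suppose that $\CC_k<0$ and $\beta\ge2C_4/\nu$. Then~\eqref{eq:c2} gives $|\CC_k|+\nu m_k^2/2\le C_4q_k^2$. So the bracket in~\eqref{eq:c4} is at most
\[
\big(-c+C/(\beta\nu)+C\sqrt\nu\big)q_k^2 .
\]
Fix $\nu<\chi/4$ small, and then $\beta$ large, so that this is at most $-cq_k^2/2$. Then $\CC_{k+1}\le\CC_k-c\,\alpha_{k+1}|\CC_k|/(2C_4)$. Since $\sum\alpha_k=\infty$, we have shown:
\begin{equation}\label{eq:cone}
\text{if $\CC_{k_1}<0$, then $\CC_k<0$ for all $k\ge k_1$, and $\CC_k\to-\infty$.}
\end{equation}

\smallskip\noindent\textbf{Step 5 -- Separation from the reference run.}
For a state $w$ at time $kT$, let $\VV_k(w)=V^{kT}+\sigma_0\Lambda(\omega^{kT})^2$, evaluated at $w$. This is the initial value of $\LL^{\sigma_0}$ for a run started from $w$ at epoch $k$. For real $\vartheta$ we have $\VV_k(\vartheta w)=\vartheta^2\VV_k(w)$. Moreover,
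\begin{equation}\label{eq:Vlip}
|\VV_k(w)-\VV_k(w')|\le C\beta\,(\|w\|+\|w'\|)\,\|w-w'\| .
\end{equation}

For the difference run $w$ of Step~3, $m_k$ is bounded by~\eqref{eq:stay}. So $\CC_k\ge-Lm_k^2/2$ is bounded below. Restart this run at any epoch $k\ge k_0$, and apply~\eqref{eq:cone} with $(\sigma,\nu')=(\sigma_0,\nu)$. The initial value of $\CC$ cannot be negative, so
\begin{equation}\label{eq:out}
\VV_k(w^{kT})\ge-2\nu m_k^2\qquad(k\ge k_0).
\end{equation}

For the reference run, take $(\sigma,\nu')=(\sigma_1,3\nu)$. It starts with $\omega^{t_0}=0$ and $V^{t_0}=-\chi$, so $\CC_{k_0}\le-\chi+4\nu<0$. By Lemma~\ref{lem:err} and the choice of $\sigma_1$, we have $\VV_k(\hat w^{kT})\le\LL_k^{\sigma_1}$. Hence~\eqref{eq:cone} gives
\begin{equation}\label{eq:in}
\VV_k(\hat w^{kT})\le-3\nu\|\hat s^{kT}\|^2\qquad(k\ge k_0).
\end{equation}

\smallskip\noindent\textbf{Step 6 -- The set $\mathcal S(\delta,k_0)$ is null.}
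Let $t_2=(k_0+k')T$. Suppose that the average of the difference run satisfies $\bs^{t_2}=\vartheta\hat s^{t_2}$ for some real $\vartheta$. Put $m=m^{t_2}$, which is positive by~\eqref{eq:inj}.

Let $w'$ be the linear run with the same state as $w$ at time $t_0$. The linear one-step maps are uniformly bounded, and $w$ obeys them up to errors $C\varepsilon m^t$. Also $m^t\le\mu^{-k'T}m$ on $[t_0,t_2]$. Thus $\|w^{t_2}-(w')^{t_2}\|\le C(k')\varepsilon m$.

The linear run $w'-\vartheta\hat w$ is tame. By~\eqref{eq:slow} for $w$ and for $\hat w$, its norm at time $t_0$ is at most $C\mu^{-k'T}m$. Its average at time $t_2$ has norm at most $C(k')\varepsilon m$. Applying~\eqref{eq:sq} to it gives
\[
\|w^{t_2}-\vartheta\hat w^{t_2}\|\le\big(C\mu^{k'T}+C(k')\varepsilon\big)m .
\]
Together with~\eqref{eq:Vlip}, \eqref{eq:out} and~\eqref{eq:in}, this yields
\[
\nu m^2\le\VV_{k_0+k'}(w^{t_2})-\VV_{k_0+k'}(\vartheta\hat w^{t_2})\le C\beta\big(\mu^{k'T}+C(k')\varepsilon\big)m^2 .
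\]
This is impossible if $k'$ is large and $\varepsilon$ is then small. Fix such $k'$ and $\varepsilon$, and then fix $\delta$ as in Step~3. These choices do not depend on $k_0$ or on the offsets.

Let $\Xi(v)$ be the average at time $t_2$ of the original trajectory with parameter $v$. The map $\Xi$ is continuous, so $\Xi(\mathcal S(\delta,k_0))$ is $\sigma$-compact. We have just shown that this set meets each line parallel to $\hat s^{t_2}$ at most once. By Fubini's theorem, it is null. By~\eqref{eq:inj}, $\Xi$ has a Lipschitz inverse on it. Hence $\mathcal S(\delta,k_0)$ is null, and Theorem~\ref{thm:saddle} follows. \hfill$\square$

\subsection{Generic Convergence to Local Minimizers}
We prove Corollary~\ref{cor:generic}. The function $U$ is lower semicontinuous and semi-algebraic, and $U+\frac L2\|\cdot\|^2$ is convex. For such a function and almost every $\mathbf c$, each stationary point $\xs$ of $U_{\mathbf c}$ has the following properties:
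\begin{enumerate}
\item[(a)] it has an active manifold, and $(\partial U_{\mathbf c})^{-1}$ has a single-valued analytic localization around $(0,\xs)$~\cite[Cor.~4.8]{DIL};
\item[(b)] it is a local minimizer or an active strict saddle~\cite[Sec.~1.3]{DD}.
\end{enumerate}
By (a), $\|z-\xs\|\le C\|g\|$ whenever $g\in\partial U_{\mathbf c}(z)$ and $(z,g)$ is near $(\xs,0)$. With~\eqref{eq:weak}, this gives $U_{\mathbf c}(z)-U_{\mathbf c}(\xs)\le C\|g\|^2$. So $U_{\mathbf c}$ has KL exponent $1/2$ at $\xs$.

If $U_{\mathbf c}$ is coercive, Theorem~\ref{thm:main} shows that all agents converge to one stationary point at the stated rate. By (b), Lemma~\ref{lem:active} and Theorem~\ref{thm:saddle}, this point is a local minimizer for almost every initialization.

Finally, Theorem~\ref{thm:main}(i) and~\eqref{eq:lip} give $p_k\to0$. By~\eqref{eq:z}, $z_{i,k}\to\xs$ and $\dist(0,\partial U_{\mathbf c}(z_{i,k}))\to0$. By the definition of an active manifold, $z_{i,k}$ lies on it for all large $k$. \hfill$\square$

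\end{document}
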